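# WEIGHTED UNIFORM LIMIT LAWS FOR SOFT-THRESHOLDED KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Let $f_n$ be a kernel estimator, with a compactly supported kernel $K\ge0$ and a regularly varying bandwidth $h_n$, of a positive density $f$ on $\mathbf R^d$ satisfying regularity conditions on its oscillation and on the volumes of its level sets. It is known that Stute's law of the logarithm for $(f_n-Ef_n)/\sqrt f$ fails over the whole space. We show that, if $K$ is concave on its support, or if $d=1$ and $K$ is log-concave, soft thresholding of $f_n$ at an explicit multiple of $\log n/(nh_n^d)$ restores the law with its exact constant, the logarithm being adjusted for heavy tails. No other multiple does so, and for some kernels no monotone transformation of $f_n$ does. For the weights $f^{-\beta}$, $1/2\le\beta<1$, we find the best rate and constant attainable by such transformations. Under further smoothness and regular variation conditions, the maximal standardized deviation of the thresholded estimator over $\mathbf R^d$ has a Gumbel limit. This gives asymptotically exact, data-driven confidence bands for $Ef_n$ on the whole space.

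**1. Introduction.** Let $X_1,X_2,\dots$ be i.i.d. with density $f$ on $\mathbf R^d$, and let

$$f_n(t)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{X_i-t}{h_n}\Big).\tag{1.1}$$

The variance of $f_n(t)$ is roughly proportional to $f(t)$, so it is natural to measure deviations in units of $\sqrt f$. If $f$ is continuous and positive on a neighborhood of a compact cube $J$, then, for suitable $K$ and $h_n$, Stute (1984) proved that

$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{2|\log h_n^d|}}\ \sup_{t\in J}\frac{|f_n(t)-Ef_n(t)|}{\sqrt{f(t)}}=\|K\|_2\qquad\text{a.s.}\tag{1.2}$$

Giné, Koltchinskii and Zinn (2004), cited below as GKZ, studied the case $J=\mathbf R^d$. For positive, sufficiently regular densities they found that the sequence in (1.2) is never stochastically bounded. With a weight $f^{-\beta}$, $\beta<1/2$, a law of the logarithm holds if and only if a certain tail integral converges. For heavier weights the supremum is governed by a single observation.

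Giné, Koltchinskii and Sakhanenko (2003, 2004) obtained limit distributions on the line for weights of the lighter kind, and Dony and Einmahl (2006) obtained bounds uniform in the bandwidth. Portier (2026) gives finite sample bounds and conservative bands on the whole line for arbitrary densities. His bounds contain an additive term of order $\log n/(nh_n)$, and their constants are not meant to be sharp.

Our question is whether the failure of (1.2) can be repaired by changing only the scale on which $f_n$ is read: *is there a function $g_n$ such that $g_n(f_n(t))$ obeys Stute's law on all of $\mathbf R^d$?* The rate can be recovered by setting small values of $f_n$ to zero. The constant is more delicate. The tails of $f$ contain, for every $c>0$, windows that hold about $c\log n$ points. The fluctuations there are not Gaussian, and one function $g_n$ has to serve all values of $c$.

The answer depends on the kernel. Put $\kappa_j=\int K^j$ and

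$$\tau=\frac{\kappa_3}{3\kappa_2},\qquad \delta=\frac{4\kappa_3^2-3\kappa_2\kappa_4}{18\kappa_2^3},\qquad \tilde f_n=\Big(f_n-\frac{\tau L_n}{nh_n^d}\Big)_+ .\tag{1.3}$$

Here $L_n$ is, to first order, the logarithm of the number of disjoint windows in the set $\{f>1/(nh_n^d)\}$. If $f$ has moments of all orders, one may take $L_n=|\log h_n^d|$. Under the assumptions listed below, and if $K$ is concave on its support or is log-concave with $d=1$, we prove in Theorem 2.1 that

$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{2L_n}}\ \Big\|\frac{\tilde f_n-Ef_n}{\sqrt f}\Big\|_\infty=\|K\|_2\qquad\text{a.s.}\tag{1.4}$$

Any other constant in place of $\tau$ gives a strictly larger lower limit.

A second question is how well the best nondecreasing $g_n$ performs, for a general kernel and a weight $f^{-\beta}$ with $1/2\le\beta<1$. Theorem 3.1 gives the exact rate and constant. In particular, if $\delta<0$, then no nondecreasing $g_n$ achieves (1.4).

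Finally, under some additional regularity, Theorem 4.1 extends the limit theorem of Bickel and Rosenblatt (1973) to $\tilde f_n$, with the weight $f^{-1/2}$ and the supremum over all of $\mathbf R^d$. For densities with power tails the maximum comes from windows holding on the order of $\log^2n$ points, and $\delta$ enters the centering.

Several ideas are borrowed. Lee and Valiant (2020) observed that a Poisson count should be corrected by $\frac13\log(1/p)$ at error probability $p$. They built on this an estimator of a single mean with the optimal sub-Gaussian constant, which involves the same ratio of third to second moments as (1.3). Their estimator reweights the observations and is not in general a function of the sample mean. Proposition 2.4 is a version, uniform in the level of the density, of laws of Erdős–Rényi type [see Deheuvels and Mason (1992)]. A scale $\log^2n$ produced by a fourth cumulant appears in Kabluchko and Wang (2014) for multiscale scan statistics. The change of measure in Lemma 4.2 is that of Siegmund and Yakir (2000).

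*Assumptions and notation.* We write $|x|=\max_i|x_i|$, $\kappa=\|K\|_\infty$, $m=m_n=nh_n^d$ and $S_n=m_nf_n$. The *window* at $t$ is $t+[-h_n/2,h_n/2]^d$. The index $n$ is often dropped from $h_n$ and $L_n$, and $C$ denotes constants that may change from line to line. The assumptions on the kernel and the bandwidth are:

(K) $K\ge0$ is a bounded Borel function with integral one that vanishes outside $[-1/2,1/2]^d$. The oscillation $\omega_s(x)=\sup_{|v|\le s}|K(x+v)-K(x)|$ satisfies $\int\omega_s\le Cs$ for $0<s\le1$.

(H) $h_n^d$ is regularly varying with exponent $-\alpha$, where $0<\alpha<1$.

The oscillation bound holds if $K$ is Lipschitz or if its level sets are convex. As in GKZ, the classes of functions that occur are image admissible Suslin, so they can be treated as countable.

The first three conditions on the density follow those of GKZ, specialized to positive $f$.

(D.a) $f$ is continuous and strictly positive, and tends to zero at infinity.

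(D.b) For each $\varepsilon>0$ there are $C,h_0>0$ such that $f(x+y)\le Cf(x)^{1-\varepsilon}$ for all $x$ and all $|y|\le h_0$.

(D.c) For each $r>0$, $\Omega_r(h):=\sup\{|f(x+y)/f(x)-1|:f(x)\ge h^r,\ |y|\le h\}\to0$ as $h\to0$.

(V) There is $\gamma\in[0,1]$ such that, for all $0<a<b$, $\operatorname{vol}\{au<f<bu\}=u^{-\gamma+o(1)}$ as $u\to0$.

Let $V(u)=\operatorname{vol}\{f>u\}$. Summing over dyadic shells, (V) gives $V(u)=u^{-\gamma+o(1)}$. By (D.a) and (D.c), the shell in (V) always contains a cube of side $u^{o(1)}$. Hence (V) holds with $\gamma=0$ whenever $V(u)=u^{-o(1)}$, and in particular if $f$ has moments of all orders. It also holds whenever $V$ is regularly varying at zero with exponent $-\gamma$.

Let $L_n$ be any numerical sequence such that

$$L_n\sim\log\big(h_n^{-d}V(1/m_n)\big)\sim\big(\alpha+\gamma(1-\alpha)\big)\log n .\tag{1.5}$$

*Conditions* (K), (H), (D.a)–(D.c), (V) *and* (1.5) *are in force throughout.*

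By (D.c), $f$ is asymptotically constant, in ratio, on cubes of side $O(h_n)$ that meet $\{f\ge n^{-r}\}$. Together with (D.b), this shows that for $\beta<1$ and $r$ large enough,

$$\sup_{f(t)\ge n^{-r}}\Big|\frac{Ef_n(t)}{f(t)}-1\Big|\to0,\qquad \sup_{f(t)<n^{-r}}\frac{Ef_n(t)}{f(t)^\beta}=O(n^{-1}).\tag{1.6}$$

We will also use the following shape condition, which is assumed only where stated:

(E) $\int(K-z)_+^3\le\kappa_3e^{-z/\tau}$ for all $z\ge0$.

**2. Almost sure behavior under the classical norming.** The main result of this section is the following.

THEOREM 2.1. (i) *If* (E) *holds, then* (1.4) *holds.*

(ii) *Whether or not* (E) *holds, if $\tau$ is replaced in the definition of $\tilde f_n$ by a constant $\tau'\ge0$ with $\tau'\ne\tau$, then the lower limit of the sequence in* (1.4) *is a.s. strictly larger than $\|K\|_2$.*

We first show that (E) covers the usual kernels. On the line these include the uniform, triangular, Epanechnikov, biweight and triweight kernels. In every dimension they include the uniform and the spherical Epanechnikov kernels.

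LEMMA 2.2. *Condition* (E) *holds if $\{K>0\}$ is convex and $K$ is concave on it. It also holds if $d=1$ and $K$ is log-concave.*

PROOF. Let $G_j(z)=\int(K-z)_+^j$, so that $G_3'=-3G_2$ and $G_3''=6G_1$. Since $G_3'(0)/G_3(0)=-1/\tau$, it suffices to prove that $G_3$ is log-concave on $[0,\infty)$. We use Prékopa's (1973) theorem that marginals of log-concave functions are log-concave. In the first case it applies directly to $(x,z)\mapsto(K(x)-z)_+^3I(z\ge0)$.

In the second case, $(K-z)_+=e^{-U}$ with $U$ convex, because $u\mapsto\log(e^u-z)$ is concave and increasing. As in Fradelizi, Madiman and Wang (2016), the function $p\mapsto p\int e^{-pU}=\int e^{-pU(x/p)}dx$ is then log-concave, since $pU(x/p)$ is jointly convex. Taking $p=1,2,3$ gives $3G_1G_3\le4G_2^2$. Hence $G_3G_3''\le8G_2^2\le(G_3')^2$. $\square$

Next we introduce the functions that describe the range of $f_n$ at a given level of the density. For $c>0$, let

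$$\psi(\theta)=\int(e^{\theta K}-1-\theta K),\qquad b_\pm(c)=\inf_{\theta>0}\frac{1+c\,\psi(\pm\theta)}{\theta},\qquad a_\pm(c)=c\pm b_\pm(c).$$

The functions $b_\pm$ are positive, concave and nondecreasing, with $b_+(0+)=0$ and $b_-(c)\le c$. Thus $a_\pm$ are continuous and nonnegative, $a_+$ is strictly increasing, and $a_+(0+)=0$.

Let $g=K((\cdot-t)/h)$, and suppose that $Nh^df\le\mu$ on $t+[-h/2,h/2]^d$. Since $e^y-1-y\ge0$,

$$N\log Ee^{\theta(g(X_1)-Eg(X_1))}\le NE\big(e^{\theta g(X_1)}-1-\theta g(X_1)\big)\le\mu\psi(\theta)$$

for all real $\theta$. Doob's inequality then gives, for $x>0$,

$$\Pr\Big\{\max_{n\le N}\pm\sum_{i\le n}\big(g(X_i)-Eg(X_i)\big)>x\,b_\pm(\mu/x)\Big\}\le e^{-x}.\tag{2.1}$$

LEMMA 2.3. *As $c\to\infty$,*

$$b_\pm(c)=\sqrt{2\kappa_2c}\pm\tau-\delta\sqrt{\kappa_2/(2c)}+O(1/c).\tag{2.2}$$

*If* (E) *holds, then $\delta>0$, and for each $c_0>0$ there is $c_1>0$ such that*

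$$b_\pm(c)\le\sqrt{2\kappa_2c}\pm\tau-c_1/\sqrt c,\tag{2.3}$$

*for $c\ge c_0$ in the case of $b_+$ and for $c\ge\kappa_2$ in the case of $b_-$.*

PROOF. Taylor's formula with integral remainder gives, for all real $\theta<1/\tau$,

$$\frac{\kappa_2\theta^2}{2(1-\tau\theta)}-\psi(\theta)=\frac{\theta^4}6\int_0^\infty e^{\theta z}\big(\kappa_3e^{-z/\tau}-G_3(z)\big)\,dz.\tag{2.4}$$

As $\theta\to0$, the right side equals $\delta\kappa_2^2\theta^4/4+O(|\theta|^5)$. Put $\sigma=\sqrt{\kappa_2c/2}$ and $\theta=1/(s\pm\tau)$. Then, for large $s$,

$$\frac{1+c\psi(\pm\theta)}\theta=2\sigma\pm\tau+\frac{(s-\sigma)^2}s-\frac{\delta\kappa_2\sigma^2}{2s^3}+O(\sigma^2s^{-4}).$$

The function $\psi(\pm\theta)/\theta$ is increasing and is equivalent to $\kappa_2\theta/2$ at zero, so only $s\asymp\sigma$ matters in the infimum. The last two terms are then $O(1/\sigma)$, so only $s=\sigma+O(1)$ matters. This proves (2.2).

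Under (E), the integrand in (2.4) is nonnegative, and it is positive for $z>\kappa$. Therefore $\delta>0$ and

$$\psi(\theta)<\frac{\kappa_2\theta^2}{2(1-\tau\theta)}\qquad\text{for }\theta<1/\tau,\ \theta\neq0.$$

Dividing by $|\theta|$ and letting $\theta\to-\infty$ gives $2\tau\le\kappa_2$. Hence $\sigma>\tau$ when $c\ge\kappa_2$. The choice $\theta=1/(\sigma\pm\tau)$ now gives $b_\pm(c)<2\sigma\pm\tau$ in the stated ranges. So $\sqrt c\,(2\sigma\pm\tau-b_\pm(c))$ is continuous and positive there, and by (2.2) it has a positive limit at infinity. $\square$

The comparison with an exponential function in (2.4) is a familiar device of reliability theory [Barlow and Proschan (1975)]. What matters here is that it holds for both signs of $\theta$, so that the two tails are shifted by the same amount $\tau$.

PROPOSITION 2.4. *Let $a_n(t)=S_n(t)/L_n$ and $c_n(t)=ES_n(t)/L_n$. For any $\varepsilon>0$ and $c>0$, the following hold a.s. for all large $n$.*

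(a) *For all $t\in\mathbf R^d$,*

$$a_-(c_n(t))-\varepsilon\big(1+\sqrt{c_n(t)}\big)\le a_n(t)\le a_+(c_n(t))+\varepsilon\big(1+\sqrt{c_n(t)}\big).$$

(b) *There are points $t_\pm$ with $|c_n(t_\pm)-c|<\varepsilon$, $a_n(t_+)>a_+(c)-\varepsilon$ and $a_n(t_-)<a_-(c)+\varepsilon$.*

PROOF. We begin with the points where $c_n(t)\le c_0$, for a small $c_0\le\varepsilon$. The lower bound in (a) is trivial there. Partition $\mathbf R^d$ into cubes of side $h$. The window at $t$ is covered by $2^d$ of them, and by (D.c) each of these has probability $p\le2c_0L/n$. With $k=\lceil\varepsilon L/(2^d\kappa)\rceil$, the probability that such a cube contains at least $k$ sample points is at most

$$\frac{(np)^k}{k!}\le np\Big(\frac{2ec_0L}{k-1}\Big)^{k-1}\le p\,n^{-2},$$

if $c_0$ is small enough. The sum over the cubes is at most $n^{-2}$. By the Borel–Cantelli lemma, eventually $a_n(t)\le\varepsilon$ at all these points.

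For the points where $c_n(t)\ge c_0$ we use blocking. Fix a small $s>0$, let $n_k=\lceil(1+s)^k\rceil$, and consider $n_{k-1}<n\le N:=n_k$. In this part of the proof $h=h_N$ and $L=L_N$. For large $k$ we have $|h_n/h-1|\le2s$. Let $\mathcal U$ be the set of $u\in sh\mathbf Z^d$ such that $\mu_u:=m_Nf(u)\ge c_0L/2$. By (D.c) and (1.5), $\mathcal U$ has at most $e^{(1+o(1))L}$ elements. Put $g_u=K((\cdot-u)/h)$. By (2.1), outside an event of probability $2e^{-(1+s)L}$,

$$\max_{n\le N}\pm\sum_{i\le n}\big(g_u(X_i)-Eg_u(X_i)\big)\le(1+s)L\,b_\pm(\mu_u/L).\tag{2.5}$$

Now let $\mathcal G_u$ be the class of functions $K((\cdot-t)/h')-g_u$ with $|t-u|\le sh$ and $|h'/h-1|\le2s$. Each of them is dominated by $\omega_{Cs}((\cdot-u)/h)$, so its second moment is at most $Cs\mu_u/N$. The same domination at smaller scales shows that $\mathcal G_u$ is covered by $(C/\zeta)^{2d+2}$ brackets of $L_2$-size $\zeta\sqrt{\mu_u/N}$, for $0<\zeta<1$. The class has the envelope $\kappa I(|\cdot-u|\le2h)$. Put

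$$Z_n=\sup_{g\in\mathcal G_u}\Big|\sum_{i\le n}\big(g(X_i)-Eg(X_i)\big)\Big|.$$

The bracketing maximal inequality [van der Vaart and Wellner (1996), Theorem 2.14.2] gives $EZ_N\le C\sqrt{\mu_u}$. Bousquet's (2002) inequality gives

$$\Pr\{Z_N>EZ_N+y\}\le\exp\Big\{-\frac y{4\kappa}\log\Big(1+\frac{2\kappa y}v\Big)\Big\}$$

for any $v\ge N\sup_g\operatorname{Var}g(X_1)+4\kappa EZ_N$. For large $k$ we may take $v=Cs\mu_u$. Let $y=\varepsilon\sqrt{\mu_uL}/120$. The exponent is then at least

$$C^{-1}\varepsilon L\,w\log\Big(1+\frac{\varepsilon}{Csw}\Big),\qquad w=\sqrt{\mu_u/L}\ge\sqrt{c_0/2}.$$

This expression increases with $w$, so it exceeds $3L$ if $s$ is small enough. Montgomery-Smith's (1993) inequality, $\Pr\{\max_{n\le N}Z_n>30y'\}\le9\Pr\{Z_N>y'\}$, shows that outside an event of probability $9e^{-3L}$,

$$\max_{n\le N}Z_n\le\tfrac12\varepsilon\sqrt{\mu_uL}.\tag{2.6}$$

The exceptional probabilities, summed over $u\in\mathcal U$, form a convergent series in $k$.

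If $c_n(t)\ge c_0$, the grid point $u$ nearest to $t$ satisfies $\mu_u/L=(1+O(s))c_n(t)$ and belongs to $\mathcal U$. By (2.5), (2.6) and the concavity of $b_\pm$,

$$\pm(a_n(t)-c_n(t))\le(1+O(s))\Big(b_\pm(c_n(t))+\tfrac12\varepsilon\sqrt{c_n(t)}\Big).$$

Since $b_\pm(c)=O(\sqrt c)$ on $[c_0,\infty)$, part (a) follows by taking $s$ small.

For (b), let $\eta>0$ be small. By (V), the set $\{|mf/L-c|<\eta\}$ contains at least $e^{(1+o(1))L}$ points with pairwise disjoint windows. Replace the sample size by a Poisson variable with mean $n$. The values of $S_n$ at these points become independent. Since $K\ge0$, each lies stochastically between $\Xi((c-2\eta)L)$ and $\Xi((c+2\eta)L)$, where $\Xi$ is the compound Poisson process with $\log Ee^{\theta\Xi(1)}=\theta+\psi(\theta)$.

For $c'>0$, the rate function $y\mapsto\sup_\theta\{\theta y-c'\psi(\pm\theta)\}$ is convex, vanishes at $0$, and is at most $1$ at $b_\pm(c')$. It is therefore smaller than $1$ on $[0,b_\pm(c'))$. By Cramér's theorem and the continuity of $a_\pm$, for small $\eta$ each of the two events in (b) has probability at least $e^{-(1-\eta')L}$ at each point, for some $\eta'>0$. The probability that one of the two events occurs at none of the points is at most $2\exp(-e^{\eta'L/2})$. Conditioning on the sample size being $n$ multiplies this bound by $O(\sqrt n)$, and the result is summable. $\square$

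We record a consequence. Since $a_+(0+)=0$, part (a) shows that $a_n(t)$ is eventually uniformly small where $c_n(t)$ is small. Suppose that $g$ vanishes on a neighborhood of $0$, and let $\beta<1$. Then (1.6) gives, a.s.,

$$\Big(\frac mL\Big)^{1-\beta}\Big\|\frac{(L/m)g(a_n)-Ef_n}{f^\beta}\Big\|_\infty=(1+o(1))\sup_t\frac{|g(a_n(t))-c_n(t)|}{c_n(t)^\beta}+o(1).\tag{2.7}$$

PROOF OF THEOREM 2.1. Let $g(a)=(a-\tau)_+$, so that $\tilde f_n=(L/m)g(a_n)$. Under (E), inequality (2.3) gives, for all $c>0$,

$$c-\sqrt{2\kappa_2c}\le g(a_-(c))\le g(a_+(c))\le c+\sqrt{2\kappa_2c}.$$

The first inequality is trivial for $c\le2\kappa_2$. Since $g$ is nondecreasing and $1$-Lipschitz, Proposition 2.4(a) yields

$$|g(a_n)-c_n|\le\sqrt{2\kappa_2c_n}+\varepsilon(1+\sqrt{c_n}).$$

We use this where $c_n(t)\ge c_0$. If $c_0$ is small and $c_n(t)<c_0$, then $g(a_n(t))=0$, and the ratio in (2.7), with $\beta=1/2$, is at most $\sqrt{c_0}$. So the upper limit of (2.7) is at most $\sqrt{2\kappa_2}=\sqrt2\,\|K\|_2$.

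Now take any threshold $\tau'\ge0$. By Proposition 2.4(b), (1.6) and (2.2), for all large $c$ the lower limit of the left side of (2.7) is a.s. at least

$$\frac{\max\{b_+(c)-\tau',\ b_-(c)+\tau'\}}{\sqrt c}=\sqrt{2\kappa_2}+\frac{|\tau-\tau'|}{\sqrt c}+O(1/c).$$

For $\tau'=\tau$, let $c\to\infty$. For $\tau'\ne\tau$, fix a large $c$. $\square$

For the thresholded estimator, the integral test in Theorem 2.7 of GKZ is no longer needed.

COROLLARY 2.5. *Assume* (E), *and assume that $K$ and $h_n$ also satisfy the kernel and bandwidth conditions of GKZ. Let $\Psi$ be positive and continuous, with $\Psi\sqrt f$ bounded. If $\gamma=0$, or if $\Psi\sqrt f$ tends to zero at infinity, then*

$$\lim_{n\to\infty}\sqrt{\frac{nh_n^d}{2|\log h_n^d|}}\ \|\Psi(\tilde f_n-Ef_n)\|_\infty=\|K\|_2\,\|\Psi\sqrt f\|_\infty\qquad\text{a.s.}$$

PROOF. Proposition 1.1 of GKZ states that this limit holds for $f_n$ when both suprema are restricted to $D_a=\{|t|\le a,\ f(t)\ge1/a\}$. It also holds there for $\tilde f_n$, because $|\tilde f_n-f_n|\le\tau L/m$. By Theorem 2.1, the complement of $D_a$ contributes at most

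$$\|K\|_2\sqrt{1+\gamma(1-\alpha)/\alpha}\ \sup_{t\notin D_a}\Psi(t)\sqrt{f(t)}$$

to the upper limit. Let $a\to\infty$. $\square$

**3. Heavier weights and optimal transformations.** We now drop condition (E) and allow arbitrary monotone transformations. If $c<c'$ and $a_-(c')<a_+(c)$, then by Proposition 2.4(b) the estimator ranks some point at level $c$ above some point at level $c'$. No monotone transformation can correct this, and we show that it is the only obstruction. For $1/2\le\beta<1$, set

$$C_\beta=\sup\Big\{\frac{c'-c}{c^\beta+c'^\beta}:\ 0<c<c',\ a_-(c')<a_+(c)\Big\}.$$

The constraint says that $c'-c<b_+(c)+b_-(c')$. Hence $0<C_\beta<\infty$, by (2.2).

THEOREM 3.1. *Let $1/2\le\beta<1$. For a function $g_n$, put*

$$R_n(g_n)=\Big(\frac{nh_n^d}{L_n}\Big)^{1-\beta}\Big\|\frac{g_n(f_n)-Ef_n}{f^\beta}\Big\|_\infty .$$

(i) *For any nondecreasing functions $g_n$, which may depend on $f$ and on the sample, $\liminf_nR_n(g_n)\ge C_\beta$ a.s.*

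(ii) *For each $B>C_\beta$ there is a nondecreasing $g$, depending only on $K$, $\beta$ and $B$, such that the functions $g_n(y)=(L_n/m_n)\,g(m_ny/L_n)$ satisfy $\limsup_nR_n(g_n)\le B$ a.s.*

(iii) *We have $C_{1/2}\ge\sqrt{2\kappa_2}$. Equality holds under* (E), *and the inequality is strict if $\delta<0$.*

PROOF. Let $c<c'$ and $a_-(c')<a_+(c)$. By Proposition 2.4(b), there are eventually points $t,t'$ with $f_n(t)>f_n(t')$ and with $c_n(t)$, $c_n(t')$ arbitrarily close to $c$, $c'$. Then $g_n(f_n(t))\ge g_n(f_n(t'))$, so by (1.6)

$$c_n(t')-c_n(t)\le(1+o(1))R_n(g_n)\big(c_n(t)^\beta+c_n(t')^\beta\big).$$

This proves (i).

For $\beta=1/2$, the ratio defining $C_\beta$ is $y=\sqrt{c'}-\sqrt c$. For fixed $y$ and $c\to\infty$, (2.2) gives

$$a_+(c)-a_-(c')=(\sqrt{2\kappa_2}-y)(\sqrt c+\sqrt{c'})-\delta\sqrt{\kappa_2/2}\,\big(c^{-1/2}+c'^{-1/2}\big)+O(1/c).$$

This is positive for large $c$ if $y<\sqrt{2\kappa_2}$. If $\delta<0$, it is also positive for $y=\sqrt{2\kappa_2}$ and a large fixed $c$, hence by continuity for a slightly larger $y$. Equality under (E) follows from (i) and Theorem 2.1. This proves (iii).

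For (ii), put $a_\pm^\varepsilon(c)=a_\pm(c)\pm\varepsilon(1+\sqrt c)$. We claim that, for small $\varepsilon>0$,

$$a_-^\varepsilon(c')\le a_+^\varepsilon(c)\quad\Longrightarrow\quad c'-c\le B(c^\beta+c'^\beta).\tag{3.1}$$

Otherwise there are counterexamples $(c_k,c_k')$ with $\varepsilon_k\to0$. They satisfy $c_k<c_k'$ and $c_k'\ge B^{1/(1-\beta)}$.

Suppose a subsequence converges to a finite limit $(c,c')$. Then $0\le c<c'$, $a_-(c')\le a_+(c)$ and $c'-c\ge B(c^\beta+c'^\beta)$, where $a_+(0)=0$. Increasing $c$ slightly contradicts $B>C_\beta$, since $a_+$ is strictly increasing.

Suppose instead that $c_k'\to\infty$. Then $c_k'-c_k\le b_+(c_k)+b_-(c_k')+o(\sqrt{c_k'})$, so $c_k\sim c_k'$ and

$$B\le(\sqrt{2\kappa_2}+o(1))(c_k')^{1/2-\beta}.$$

This is impossible for $\beta>1/2$, and it contradicts (iii) for $\beta=1/2$. The claim follows.

Fix such an $\varepsilon$ and define, for $a\ge0$,

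$$g(a)=\sup\big\{(c'-Bc'^\beta)_+:\ c'>0,\ a_-^\varepsilon(c')\le a\big\}.$$

This function is finite and nondecreasing. If $a_-^\varepsilon(c)\le a\le a_+^\varepsilon(c)$, then $g(a)\ge c-Bc^\beta$ by definition, and $g(a)\le c+Bc^\beta$ by (3.1). Letting $c\to0$ shows that $g=0$ on $[0,\varepsilon]$. Now (ii) follows from Proposition 2.4(a) and (2.7). $\square$

EXAMPLE 3.2. For $K(x)=\frac32(1-4x^2)_+$ on the line, $\kappa_2=6/5$, $\kappa_3=54/35$ and $\kappa_4=72/35$. Thus $\tau=3/7$ and $\delta=10/147$. For the product of $d$ copies of this kernel, $\kappa_2\kappa_4/\kappa_3^2=(28/27)^d$, which exceeds $4/3$ exactly when $d\ge8$. In those dimensions no monotone transformation achieves (1.4) for the product Epanechnikov kernel. For the spherical Epanechnikov kernel, soft thresholding achieves it in every dimension.

EXAMPLE 3.3. Let $f(x)=e^{-|x|}/2$ on the line, $h_n=n^{-\alpha}$ and $1/2\le\beta<1$. GKZ (Section 3) show that, when $K(0)=\kappa$, the error $\|(f_n-Ef_n)/f^\beta\|_\infty$ is of exact order $n^{\alpha+\beta-1}$ in probability. By Theorem 3.1, a monotone transformation reduces it to the order $(n^{\alpha-1}\log n)^{1-\beta}$. The gain is a factor $n^{\alpha\beta}$, up to logarithms.

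**4. Convergence in distribution.** In this section we strengthen the assumptions as follows.

(K′) $K$ is Lipschitz on $\mathbf R^d$, and $\|\nabla K(\cdot+v)-\nabla K\|_2\le C|v|^{1/2}$ for all $v$.

(D′) $\Omega_r(h)=o(1/|\log h|)$ for all $r>0$, and $V$ is regularly varying at zero with exponent $-\gamma$.

(L) $L_n=\log(h_n^{-d}V(1/m_n))+o(\sqrt{\log n})$.

A Lipschitz kernel satisfies (K′) if its gradient has bounded variation. Condition (D′) holds for the normal, symmetric exponential and Student densities. Let

$$\Lambda=\frac1{\kappa_2}\int\nabla K\,\nabla K^T,\qquad H_K=\frac{\sqrt{\det\Lambda}}{(2\pi)^{(d+1)/2}}.$$

The matrix $\Lambda$ is positive definite because $K$ has compact support.

THEOREM 4.1. *Assume* (E), (K′), (D′) *and* (L). *Put*

$$T_n=\sqrt{\frac{nh_n^d}{\kappa_2}}\ \Big\|\frac{\tilde f_n-Ef_n}{\sqrt f}\Big\|_\infty,\qquad A_n=2H_K(2L_n)^{(d-1)/2}\,\Gamma(1+\gamma)\,h_n^{-d}\,V\Big(\frac{\delta L_n^2}{nh_n^d}\Big).$$

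*Then, for all real $y$,*

$$\lim_{n\to\infty}\Pr\{T_n^2/2-\log A_n\le y\}=\exp(-e^{-y}).$$

*The same holds with $\sqrt{Ef_n}$ in place of $\sqrt f$ in $T_n$.*

The usual strong approximations are accurate enough only for windows holding many more than $\log^3n$ points. We need to go below that level, and we use the following estimate instead.

LEMMA 4.2. *Assume* (K′), *and let $Q$ be a fixed closed cube. Let $z\to\infty$, and let $\mu$ vary with $z$ so that $\mu/z^{5/2}$ is bounded away from zero. Let $\Pi$ be a Poisson process with intensity $\mu\rho(x)\,dx$, where $\rho=1+o(z^{-2})$ uniformly on $Q+[-1,1]^d$. For either choice of sign, put $k_t=\pm K(\cdot-t)$ and*

$$Y(t)=\frac1{\sqrt{\kappa_2\mu}}\int k_t\,(d\Pi-\mu\rho\,dx),\qquad J=\max_{\theta>0}\big\{\theta z\sqrt{\kappa_2\mu}-\mu\psi(\pm\theta)\big\}.$$

*Then $J\sim z^2/2$ and*

$$\Pr\{\max_QY>z\}\sim\operatorname{vol}(Q)\,H_K\,z^{d-1}e^{-J}.$$

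PROOF. Let $\theta$ be the maximizer and put $\eta=\theta\sqrt{\kappa_2\mu}$. Then $\theta=O(z^{-1/4})$, $\eta\sim z$ and $J\sim z^2/2$. All the estimates below are uniform in $t\in Q$.

Let $P_t$ be the probability with density proportional to $e^{\eta Y(t)}$. Under $P_t$, the process $\Pi$ is Poisson with intensity $\mu\rho e^{\theta k_t}$. The assumption on $\rho$ gives

$$Ee^{\eta(Y(t)-z)}=e^{-J+o(1)},\qquad E_tY(t)=z+o(1/z).$$

Put $M=\max_QY$ and $W=e^{\eta M}/\int_Qe^{\eta Y(s)}ds$. Inserting the factor $1=\int_Qe^{\eta Y(t)}dt/\int_Qe^{\eta Y(s)}ds$ in the probability gives

$$\Pr\{M>z\}=e^{-J+o(1)}\int_QE_t\big[We^{-\eta(M-z)};\,M>z\big]\,dt.\tag{4.1}$$

*The mean under $P_t$.* We have

$$\eta E_t\big(Y(s)-Y(t)\big)=\theta\mu\int(k_s-k_t)(e^{\theta k_t}-1)\rho .$$

Replacing $\rho$ by $1$ costs $o(1)$. Let $\Phi(y)=(e^{\theta y}-1-\theta y)/\theta$. Translation invariance gives $\int\Phi(k_s)=\int\Phi(k_t)$, and expanding this identity to second order yields

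$$\eta E_t\big(Y(s)-Y(t)\big)=-\frac{\eta^2}{2\kappa_2}(1+O(\theta))\|k_s-k_t\|_2^2+o(1).\tag{4.2}$$

By (K′), $\|k_{t+v}-k_t\|_2^2=\kappa_2v^T\Lambda v+O(|v|^{5/2})$. This quantity is also at least $|v|^2/C$ for $v\in Q-Q$.

*The fluctuations under $P_t$.* The field $w=Y-E_tY$ is Lipschitz. Its gradient $\xi(s)$ is the compensated Poisson integral of $-\nabla k_s/\sqrt{\kappa_2\mu}$. The $L_p$-norm of a compensated Poisson integral of $g$, with intensity $\nu$, is at most $C_p(\|g\|_{L_2(\nu)}+\|g\|_\infty)$. Hence, for every $p$,

$$\|\xi(s)\|_{L_p(P_t)}\le C_p,\qquad\|\xi(s)-\xi(t)\|_{L_p(P_t)}\le C_p\big(|s-t|^{1/2}+\mu^{-1/2}\big).$$

Morrey's inequality states that, for $p>d$, the oscillation of a Lipschitz function $u$ on a cube of side $\ell$ is at most $C\ell^{1-d/p}\|\nabla u\|_p$, the norm being taken over that cube. Put $\varepsilon=1/(10d)$ and $r=z^{-1+\varepsilon}$. We apply the inequality to $w$, and to $v\mapsto w(t+v)-w(t)-v\cdot\xi(t)$ on $\{|v|\le r\}$. It follows that the variables

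$$D=\sup_{s,s'\in Q}\frac{|w(s)-w(s')|}{|s-s'|^{1-\varepsilon/4}},\qquad D'=r^{-3/2}\sup_{|v|\le r}|w(t+v)-w(t)-v\cdot\xi(t)|$$

have bounded moments of all orders. Write $\xi=\xi(t)$, and let $G$ be the event that $D$, $D'$ and $|\xi|$ are all at most $z^{\varepsilon/4}$. Then $P_t(G^c)=O(z^{-N})$ for every $N$.

The function $E_tY(\cdot)$ has Lipschitz constant $O(z)$. So $\eta Y$ stays within $1$ of its maximum on a subcube of $Q$ of side $C^{-1}z^{-2}(1+D)^{-2}$, and $W\le Cz^{2d}(1+D)^{2d}$. By the Cauchy–Schwarz inequality, $G^c$ can be discarded in (4.1).

On $G$, for $t+v\in Q$, (4.2) gives

$$\eta\big(Y(t+v)-Y(t)\big)=\eta\,v\cdot\xi-\tfrac12\eta^2v^T\Lambda v+o(1)\qquad\text{if }|v|\le r,\tag{4.3}$$

because $z^{1+\varepsilon/4}r^{3/2}$, $\theta z^2r^2$ and $z^2r^{5/2}$ all tend to zero. If $|v|>r$, the fluctuation $\eta|w(t+v)-w(t)|$ is at most $Cz^{1+\varepsilon/2}|v|=o(z^2|v|^2)$. Therefore

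$$\eta\big(Y(t+v)-Y(t)\big)\le-z^{2\varepsilon}/C\qquad\text{if }|v|>r.\tag{4.4}$$

*Points at distance at least $r$ from $\partial Q$.* Let $q(\xi)=\frac12\xi^T\Lambda^{-1}\xi$ and $U=\eta w(t)+q(\xi)$. By (4.3) and (4.4), uniformly on $G$,

$$\eta(M-z)=U+o(1),\qquad W\sim z^d(2\pi)^{-d/2}\sqrt{\det\Lambda}.$$

The vector $(w(t),\xi)$ is a sum of $\lceil\mu\rceil$ i.i.d. centered vectors with third absolute moments $O(\mu^{-3/2})$. Its covariance tends to $\operatorname{diag}(1,\Lambda)$, since $\int K\nabla K=0$. By the multivariate Berry–Esseen theorem [Bentkus (2003)], its law differs on convex sets by $O(\mu^{-1/2})=o(1/z)$ from the normal law with the same covariance.

The sets $\{(w,\xi):\eta w+q(\xi)\le u\}$ are convex. So the distribution function of $U$ is within $o(1/z)$ of that of its Gaussian counterpart. Conditioning on $\xi$ shows that the counterpart has a density that is bounded by $C/\eta$ and is equivalent to $1/(\eta\sqrt{2\pi})$ uniformly on bounded sets. Since $u\mapsto e^{-u}I(u>u_0)$ has bounded variation,

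$$E_t\big[e^{-\eta(M-z)};\,M>z,\,G\big]\sim\frac1{z\sqrt{2\pi}}.$$

The integrand in (4.1) is thus equivalent to $H_Kz^{d-1}$ at these points.

*Points within $r$ of $\partial Q$.* On $G$ the maximum is attained at some $t+v$ with $|v|\le r$. The quadratic in (4.3) has Lipschitz constant $O(z^{1+\varepsilon})$ there, so $W\le Cz^{d(1+\varepsilon)}$. Also $0\le\eta(M-Y(t))\le Cz^{\varepsilon/2}$. Hence, by the Berry–Esseen theorem again,

$$E_t\big[e^{-\eta(M-z)};\,M>z,\,G\big]\le P_t\{|Y(t)-z|\le r\}+e^{-z^\varepsilon/2}\le Cr.$$

These points contribute $O(r^2z^{d(1+\varepsilon)})=o(z^{d-1})$ to the integral in (4.1). $\square$

PROOF OF THEOREM 4.1. Put $x=\log A_n+y$, $z=\sqrt{2x}$ and $\mu_t=mf(t)$. By (L) and Potter's bounds for regularly varying functions, $x=L+o(\sqrt L)$. We say that there is an *exceedance* at $t$ if

$$|(S_n(t)-\tau L)_+-ES_n(t)|>z\sqrt{\kappa_2\mu_t}.$$

Thus $\{T_n\le z\}$ is the event that there is no exceedance.

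*Step 1. With probability tending to one, there is no exceedance where $\mu_t\le L^{5/4}$.* Let $c_0$ be small. On $\{\mu_t\le c_0L\}$, Proposition 2.4(a) and (1.6) give $S_n(t)\le\tau L/2$ and $ES_n(t)\le2\sqrt{c_0L\mu_t}$. So there is no exceedance on this set.

Cover $\{c_0L\le\mu_t\le L^{5/4}\}$ by a grid of mesh $L^{-3}h$. By (L), at most $L^{3d}h^{-d}V(1/m)=e^{L+o(\sqrt L)}$ grid points are needed. Apply (2.1) at each of them, with $x'=L+\sqrt L$ in place of $x$. With probability tending to one, all these bounds hold, and no cube of side $3h$ centered at one of the grid points contains more than $L^2$ observations. Since $K$ is Lipschitz, $S_n-ES_n$ then changes by $o(1)$ between $t$ and the nearest grid point. By (D′) and (2.3), for some $\mu'=\mu_t(1+o(1/L))$,

$$\begin{aligned}\pm\big(S_n(t)-ES_n(t)\big)&\le\sqrt{2\kappa_2\mu'x'}\pm\tau x'-c_1x'^{3/2}/\sqrt{\mu'}+o(1)\\&\le z\sqrt{\kappa_2\mu_t}\pm\tau L+O(L^{5/8})-\tfrac12c_1L^{7/8}.\end{aligned}\tag{4.5}$$

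For the minus sign, this is valid when $\mu_t\ge\frac32\kappa_2L$. For smaller $\mu_t$ we have $ES_n(t)<z\sqrt{\kappa_2\mu_t}$, so a downward exceedance is impossible. This proves the claim.

Fix an integer $R\ge2$ and partition $\mathbf R^d$ into cubes of side $Rh$. Let $\mathcal Q$ be the family of those cubes that meet $\{\mu_t\ge L^{5/4}\}$. On these cubes $ES_n(t)>z\sqrt{\kappa_2\mu_t}$, so the positive part can be dropped from the definition of an exceedance.

*Step 2. Poissonization.* Let $S_n^*$ be defined like $S_n$, with the same bandwidth, but from an independent Poisson number of observations with mean $n$. With probability tending to one, the two sums differ only in terms with $|i-n|\le\sqrt n\log n$.

The windows at points of $\bigcup\mathcal Q$ are covered by $O(n)$ cubes of side $h$. In one such cube, on which $mf\approx\mu$, the number of these terms is binomial with mean $O(\mu n^{-1/2}\log n)$. Outside an event of probability $n^{-2}$, this number is at most $8$ if $\mu\le n^{1/4}$, and at most $C(\mu n^{-1/2}+1)\log n$ otherwise. Hence

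$$\sup_{t\in\bigcup\mathcal Q}\frac{|S_n(t)-S_n^*(t)|}{\sqrt{\mu_t}}=O_P\big(L^{-5/8}+(h^{d/2}+n^{-1/8})\log n\big)=o_P(1/z).$$

Changing $z$ by $o(1/z)$ changes $y$ by $o(1)$. We may therefore work with $S_n^*$.

*Step 3. One cube.* Let $\mu$ be the value of $\mu_t$ at the center of $Q\in\mathcal Q$, and put $\lambda_Q=L^2/\mu$. Rescale space by $1/h$. By (D′), the event of an upward, respectively downward, exceedance in $Q$ lies between two events of the form treated in Lemma 4.2, with levels

$$z_\pm=z\pm\frac{\tau L}{\sqrt{\kappa_2\mu}}+o(1/z)\sim z .$$

The corresponding exponent satisfies $J\sim L$ and, by its definition, $Jb_\pm(\mu/J)=z_\pm\sqrt{\kappa_2\mu}$. Using (2.2), we get

$$\sqrt{2\kappa_2\mu J}\pm\tau J-(1+o(1))\,\delta\sqrt{\frac{\kappa_2L^3}{2\mu}}=\sqrt{2\kappa_2\mu x}\pm\tau L+o\big(\sqrt{\mu/L}\big).$$

The derivative of $\sqrt{2\kappa_2\mu J}\pm\tau J$ in $J$ is equivalent to $\sqrt{\kappa_2\mu/(2L)}$, and $L-x=o(\sqrt L)$. So, for both signs and uniformly in $Q$,

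$$J=x+(1+o(1))\delta\lambda_Q+o(\sqrt{\lambda_Q})+o(1)=x+\delta\lambda_Q+o(1+\lambda_Q).$$

An upward exceedance is an increasing event of the Poisson process, and a downward exceedance is a decreasing one. By the Harris inequality [Last and Penrose (2018), Chapter 20], the probability of both is at most the product of their probabilities. The probability of an exceedance in $Q$ is therefore

$$p_Q=2R^dH_Kz^{d-1}\exp\{-x-\delta\lambda_Q+o(1+\lambda_Q)\}.$$

For the concentric cube $Q'$ of side $(R-1)h$, the probability $p_{Q'}$ is given by the same formula with $(R-1)^d$ in place of $R^d$.

*Step 4. Summation.* By Potter's bounds and dominated convergence, as $u\to0$,

$$\int e^{-u/f(t)}dt=\int_0^\infty V(u/s)e^{-s}ds\sim\Gamma(1+\gamma)V(u).\tag{4.6}$$

If $u\asymp L^2/m$, the part of this integral over $\{\mu_t\le L^{7/4}\}$ is at most $e^{-L^{1/4}/C}\int e^{-u/(2f)}=o(V(u))$. Apply (4.6) with $u=(\delta\pm\varepsilon)L^2/m$ and let $\varepsilon\to0$. This gives

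$$\sum_{Q\in\mathcal Q}p_Q\to e^{-y},\qquad\sum_{Q\in\mathcal Q}p_{Q'}\to\pi_Re^{-y},\qquad\text{where }\pi_R=(1-1/R)^d .$$

Also $\max_Qp_Q\to0$. Exceedances in different cubes $Q'$ are independent, because the windows at points of $Q'$ lie in $Q$. So the probability of no exceedance in any $Q'$ tends to $\exp(-\pi_Re^{-y})$. It differs from the probability of no exceedance in any $Q$ by at most

$$\sum_Q(p_Q-p_{Q'})\to(1-\pi_R)e^{-y}.$$

Letting $R\to\infty$ proves the limit.

For the last assertion of the theorem, note that $Ef_n/f=1+o(1/L)$ on $\{f\ge n^{-r}\}$, by (D′). On the complement, for $r$ large, $\tilde f_n$ eventually vanishes, and both suprema tend to zero by (1.6). $\square$

The threshold and the centering can be computed from the sample, without knowing $\gamma$. Define

$$\hat L_n=\log\big(h_n^{-d}\operatorname{vol}\{S_n>\log^2n\}\big),\qquad\hat f_n=\big(f_n-\tau\hat L_n/m_n\big)_+,$$

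$$\hat A_n=2H_K(2\hat L_n)^{(d-1)/2}h_n^{-d}\int_{\{S_n>\log^{3/2}n\}}\exp\{-\delta\hat L_n^2/S_n(t)\}\,dt .$$

These quantities are a.s. well defined for large $n$.

COROLLARY 4.3. *Assume* (E), (K′) *and* (D′). *For $0<p<1$, let $\hat w_n>0$ be given by $\hat w_n^2=2\kappa_2\big(\log\hat A_n-\log\log(1/p)\big)/m_n$. Then*

$$\Pr\Big\{\Big|\sqrt{Ef_n(t)}-\sqrt{\hat f_n(t)+\hat w_n^2/4}\,\Big|\le\frac{\hat w_n}2\ \text{ for all }t\in\mathbf R^d\Big\}\to p .$$

*If also $\|(Ef_n-f)/\sqrt f\|_\infty=o((m_n\log n)^{-1/2})$, then the same holds with $f$ in place of $Ef_n$.*

PROOF. Take $L_n=\log(h_n^{-d}V(m_n^{-1}\log^2n))$, which satisfies (L). By Proposition 2.4(a), a.s. $S_n(t)/\mu_t\to1$ uniformly on $\{\mu_t\ge L^{5/4}\}$, and eventually $S_n\le2L^{5/4}$ elsewhere. Hence $\hat L_n-L_n\to0$, by the regular variation of $V$. Also $\hat A_n/A_n\to1$, by (4.6) and the estimate following it.

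Replacing $L_n$ by $\hat L_n$ changes $m\tilde f_n$ by $o(1)$ uniformly. This change is absorbed by the margins in Step 1, and it is $o(\sqrt{\mu_t}/z)$ elsewhere. So Theorem 4.1 holds with $\hat f_n$ and $\hat A_n$. The event in the corollary is the event $\{|\hat f_n-Ef_n|\le\hat w_n\sqrt{Ef_n}\text{ on }\mathbf R^d\}$, solved for $\sqrt{Ef_n}$. Under the bias condition, centering at $f$ changes $T_n$ by $o(1/z)$. $\square$

EXAMPLE 4.4. Let $d=1$, $h_n=n^{-\alpha}$ and $K(x)=\frac32(1-4x^2)_+$, so that $\Lambda=10$. For the standard normal density we may take $L_n=\alpha\log n$, and then

$$A_n\sim\frac4\pi\,n^\alpha\sqrt{5(1-\alpha)\log n}.$$

For the Cauchy density, $V(u)\sim2/\sqrt{\pi u}$ and $\gamma=1/2$. We may take $L_n=\frac{1+\alpha}2\log n$, and then

$$A_n\sim\frac{\sqrt{147}}\pi\,\frac{n^{(1+\alpha)/2}}{L_n}.$$

In the Cauchy case, as whenever $\gamma>0$, the integral (4.6) is concentrated on the region where $nh_nf(t)$ is of order $\log^2n$. For both densities the bias condition of Corollary 4.3 holds if $\alpha>1/5$.

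## REFERENCES

BARLOW, R. E. and PROSCHAN, F. (1975). *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, New York.

BENTKUS, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* **113** 385–402.

BICKEL, P. J. and ROSENBLATT, M. (1973). On some global measures of the deviations of density function estimates. *Ann. Statist.* **1** 1071–1095.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

DEHEUVELS, P. and MASON, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

DONY, J. and EINMAHL, U. (2006). Weighted uniform consistency of kernel density estimators with general bandwidth sequences. *Electron. J. Probab.* **11** 844–859.

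FRADELIZI, M., MADIMAN, M. and WANG, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII* 45–60. Birkhäuser, Cham.

GINÉ, E., KOLTCHINSKII, V. and SAKHANENKO, L. (2003). Convergence in distribution of self-normalized sup-norms of kernel density estimators. In *High Dimensional Probability III* 241–253. Birkhäuser, Basel.

GINÉ, E., KOLTCHINSKII, V. and SAKHANENKO, L. (2004). Kernel density estimators: Convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* **130** 167–198.

GINÉ, E., KOLTCHINSKII, V. and ZINN, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* **32** 2570–2605.

KABLUCHKO, Z. and WANG, Y. (2014). Limiting distribution for the maximal standardized increment of a random walk. *Stochastic Process. Appl.* **124** 2824–2867.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

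LEE, J. C. H. and VALIANT, P. (2020). Optimal sub-Gaussian mean estimation in $\mathbb R$. arXiv:2011.08384.

MONTGOMERY-SMITH, S. J. (1993). Comparison of sums of independent identically distributed random vectors. *Probab. Math. Statist.* **14** 281–285.

PORTIER, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.

PRÉKOPA, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

SIEGMUND, D. and YAKIR, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6** 191–213.

STUTE, W. (1984). The oscillation behavior of empirical processes: The multivariate case. *Ann. Probab.* **12** 361–379.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
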